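# Smoothed Robust Phase Retrieval with a Bounded Number of Hadamard Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed robust phase retrieval (SRPR) recovers a signal in $\mathbb R^p$ from quadratic measurements by minimizing a convolution-smoothed $\ell_1$-loss. Zheng and Xue proved that its landscape is benign for Gaussian sensing vectors. Their image experiments, however, succeed from random starts with only six randomly signed copies of a Hadamard matrix. We ask whether the landscape is benign when the number of such masks does not grow with $p$. We prove that it is, for each signal whose entries are at most a constant times their root mean square. Without noise, with high probability, the two true signals are the only local minimizers and every other stationary point is a strict saddle. If a small constant fraction of randomly placed measurements is corrupted arbitrarily, all local minimizers stay near the true signals. Guarantees that cover every signal need at least order $\log p$ random masks. With boundedly many masks, uniform Gaussian approximation and generalized sharpness both fail. We replace them by a descent inequality that uses only the Gaussianity of the signal's own measurements, and by a conditional Gaussian approximation that is accurate at every distance from the signal.

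## 1 Introduction

Real phase retrieval asks for $x_\star\in\mathbb R^p$, up to sign, given measurements $b_i\approx(a_i^\top x_\star)^2$, $i\in[n]$. When some of the $b_i$ are grossly wrong, a standard estimator minimizes the $\ell_1$-norm of the residuals [9]. Davis, Drusvyatskiy and Paquette [8] located the stationary points of this objective for Gaussian $a_i$. Wang, Díaz and Jiang [21] showed that it has spurious local minimizers with probability bounded away from zero. Zheng and Xue [22] proposed the smoothed objective

$$F_\delta(x)=\frac1n\sum_{i=1}^n l_\delta\big((a_i^\top x)^2-b_i\big),\qquad l_\delta=|\cdot|*K_\delta, \tag{1}$$

where $K_\delta$ is a kernel of bandwidth $\delta$. For $n\gtrsim p\log p$ Gaussian measurements, they proved that $F_\delta$ has the benign geometry known for least squares [18].

An image with millions of pixels is not measured with a dense Gaussian matrix. Following [9], the image experiments in [22] stack the blocks $HS_1,\dots,HS_k$, where $H$ is a Hadamard matrix and the masks $S_j$ are diagonal matrices of random signs. In Table 1 of [22], randomly initialized SRPR succeeds in every trial with $p=2^{18}$ and $k=6$. Six could be a small multiple of $\log p$, or it could be a constant. This raises our question: *is the landscape of $F_\delta$ benign for a number of masks that does not depend on $p$?*

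The closest theory concerns coded diffraction patterns, the Fourier analogue of this design. Candès, Li and Soltanolkotabi [6] proved recovery by semidefinite programming from $O(\log^4p)$ random masks. Gross, Krahmer and Kueng [12] reduced this to $O(\log^2p)$ and showed that coordinate vectors require order $\log p$ masks. Cai, Jin, Wu and Xia [5] recently obtained a benign landscape for an overparameterized formulation. For Hadamard blocks with Gaussian masks, uniform Gaussian approximation is known with polylogarithmically many blocks [7]. At constant oversampling, there are results for specially designed masks [13] and for a fixed number of message passing iterations [10]. We know of no landscape theorem, for any loss, with a bounded number of independent random masks.

We answer the question affirmatively for flat signals, meaning $\|x_\star\|_\infty\le\mu\|x_\star\|_2/\sqrt p$. Some condition of this kind is necessary, since all coordinate vectors have the same measurements. Flatness conditions were used for independent Bernoulli rows by Krahmer and Liu [14]. There are three contributions.

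First, in the noiseless case, $k\ge k_0$ masks suffice to exclude all spurious local minimizers, with $k_0$ independent of $p$ (Theorem 2). The objective is (1) itself, with no lifting, truncation or penalty. The sample size $n=kp$ has the optimal order.

Second, the geometry survives bounded noise and a constant fraction of outliers with random positions and adversarial values (Theorem 3).

Third, we give a method for designs that are far from Gaussian in some directions. Write $x=\alpha x_\star+h$ with $h\perp x_\star$. Theorem 1 finds a descent direction after averaging over $a^\top x_\star$ alone, whatever the value of $a^\top h$. Lemma 4 shows that the sample average performs this partial averaging with error $\epsilon\|h\|_2^2$, however small $h$ is. Its proof combines the random paving theorem [4, 19] with the Bednorz–Latała theorem [2].

Section 2 describes the model and the design. Section 3 treats the noiseless case, Section 4 treats noise and corruption, and Section 5 concludes. The appendices contain the remaining proofs.

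## 2 Methodology

We write $\mathbb E_n$ for the average over all rows and $\mathbb E_J$ for the average over the rows in a set $J$ of blocks. The norm $\|\cdot\|$ is Euclidean or spectral, and $\Delta(x)=\min\{\|x-x_\star\|,\|x+x_\star\|\}$. The variable $G$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Constants $c,C>0$ may change from line to line and never depend on $k$ or $p$. "With high probability" (w.h.p.) means with probability tending to one as $p\to\infty$, uniformly in $H$ and $x_\star$, with $k$ and all other parameters fixed.

### 2.1 The Measurement Model

**Assumption 1.** The matrix $H\in\{\pm1\}^{p\times p}$ satisfies $H^\top H=pI_p$. The diagonal matrices $S_1,\dots,S_k$ have independent uniform signs on their diagonals. The vectors $a_1,\dots,a_n$, $n=kp$, are the rows of $HS_1,\dots,HS_k$. The signal is deterministic, with $\|x_\star\|=1$ and $\|x_\star\|_\infty\le\mu/\sqrt p$. Each index belongs to the outlier set $O$ with probability $p_{\rm fail}$, independently of the other indices and of the masks. For $i\notin O$ we have $b_i=(a_i^\top x_\star)^2+\tau_i$ with $|\tau_i|\le\gamma$. For $i\in O$ the value $b_i$ is arbitrary.

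This is the design of [22, Section 5.3], up to a rescaling of $\delta$. An image with entries in $[0,1]$ and norm $c\sqrt p$, as considered there, has $\mu=1/c$. Every block is a multiple of an orthogonal matrix, so

$$\mathbb E_J(a^\top x)^2=\|x\|^2\qquad\text{for all }x\text{ and all }J. \tag{2}$$

### 2.2 The Smoothed Loss

We use the kernel condition of [22], and both assumptions are in force throughout.

**Assumption 2.** $K$ is an even probability density with $K(0)>0$ and $\int|s|K(s)\,ds<\infty$. The functions $K(s)$ and $sK(s)$ are bounded and Lipschitz.

With $K_\delta(s)=K(s/\delta)/\delta$, we have $l_\delta''=2K_\delta$. The derivative $l_\delta'$ is odd, nondecreasing and bounded by one. Since $|r|-rl_\delta'(r)=2|r|\int_{|r|/\delta}^\infty K$,

$$rl_\delta'(r)\ge(|r|-C\delta)_+,\qquad |rl_\delta''(r)|\le C. \tag{3}$$

The function $sK(s)$ is Lipschitz and integrable, so it vanishes at infinity. Hence $l_\delta'(r)\to\operatorname{sign}(r)$ and $rl_\delta''(r)\to0$ as $|r|/\delta\to\infty$.

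### 2.3 Properties of the Hadamard Design

We first explain why the Gaussian analysis does not carry over.

**Proposition 1.** *Let $H$ be the Sylvester matrix and let $d$ be a fixed power of two. There is a deterministic set $R$ of $n/d$ rows such that, w.h.p., some unit vector $h$ satisfies $|a_i^\top h|=\sqrt d\,\mathbf 1[i\in R]$ for all $i$.*

*Proof.* Index the coordinates by $\mathbb F_2^{\log_2p}$ and fix a subgroup $\Gamma$ of order $d$. On each of its $p/d$ cosets, independently, all masks equal $+1$ with probability $2^{-kd}$. W.h.p. this happens on some coset. Let $h$ be the normalized indicator of that coset. Then $|HS_jh|=\sqrt d\,\mathbf 1_{\Gamma^\perp}$ for every $j$. ∎

Thus the empirical law of $a_i^\top h$ can be very far from Gaussian. By Hölder's inequality and Lemma 2(b) below, the noiseless objective satisfies $F_\delta(x_\star+\rho h)-F_\delta(x_\star)\le Cd^{-1/4}\rho+\rho^2$. So the generalized sharpness of [22, Lemma 1], whose constant is independent of $\delta$, fails. Random outlier positions are also needed: by corrupting the fixed set $R$, one can make $x_\star+\rho h$ a global minimizer for any $\rho$.

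The design does have the following properties.

**Lemma 1.** *There are absolute constants $C$ and $\nu>0$ such that the following holds. Let $\zeta_1,\dots,\zeta_n\in[-1,1]$ be independent, centered, and independent of the masks. For fixed $k$ and all large $p$, the $L^{\log p}$-norm of $\|\mathbb E_n[\zeta aa^\top]\|$ is at most $Ck^{-\nu}$.*

**Lemma 2.** *(a) W.h.p., $\|\frac1n\sum_{i\in R}a_ia_i^\top\|\le2/k$ for all $R\subset[n]$ with $|R|\le p^{2/5}$.*

*(b) For continuous $f$ of polynomial growth, $\mathbb E_nf(a^\top x_\star)\to\mathbb Ef(G)$ in probability.*

Let $\varepsilon_i$ be independent uniform signs. Lemma 1, with the inequalities of Jensen and Markov, shows that w.h.p.

$$\beta_J:=\mathbb E_\varepsilon\big\|\mathbb E_J[\varepsilon aa^\top]\big\|\le C|J|^{-\nu}\qquad\text{for all nonempty }J\subset[k]. \tag{4}$$

## 3 Landscape Analysis in the Noiseless Case

In this section $p_{\rm fail}=\gamma=0$. Since $F_\delta$ is even, we consider only points with $x^\top x_\star\ge0$.

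### 3.1 Notation

Write $x=\alpha x_\star+h$ with $h\perp x_\star$. For a row $a$, set

$$g=a^\top x_\star,\qquad y=a^\top h,\qquad t=a^\top x=\alpha g+y,\qquad r=t^2-g^2.$$

We use the three quantities introduced in [22], viewed as functions of $(\alpha,y,g)$:

$$U_1=2t^2l_\delta'(r),\qquad U_2=g^2\big(2l_\delta'(r)+4t^2l_\delta''(r)\big),\qquad U_3=2gt\,l_\delta'(r).$$

Their sample averages are $x^\top\nabla F_\delta(x)$, $x_\star^\top\nabla^2F_\delta(x)x_\star$ and $x_\star^\top\nabla F_\delta(x)$. From $t^2=r+g^2$ and (3),

$$U_1\ge2t^2-4g^2-C\delta,\qquad|U_3|\le2|gt|,\qquad|2l_\delta'(r)+4t^2l_\delta''(r)|\le C(1+g^2/\delta). \tag{5}$$

A *test function* is a $C^4$ function $\psi(y,g)$ such that:

- its derivatives of orders two, three and four are bounded;
- it vanishes for $|y|\le y_0$, for some $y_0>0$;
- $\mathbb E\psi(y,G)=0$ for every $y$.

The first two properties give $\|\nabla\psi\|\le C|y|$ and $|\psi|\le Cy^2$.

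### 3.2 Population Landscape

By Proposition 1, we cannot assume that $y$ is Gaussian. We therefore look for inequalities that hold for each value of $y$. For a small $\alpha_0>0$, define

$$V(\alpha,y,g)=\begin{cases}2U_1-U_2,&0\le\alpha\le\alpha_0,\\ 2\alpha U_1-(1+\alpha^2)U_3,&\alpha_0\le\alpha\le0.99,\\ U_1,&1.01\le\alpha\le2.\end{cases}$$

Either formula may be used at $\alpha_0$. At a stationary point with positive semidefinite Hessian, $\mathbb E_nV\le0$.

**Theorem 1.** *There are $\alpha_0,\delta_0,c_0>0$, depending only on $K$, such that $\mathbb EV(\alpha,y,G)\ge c_0$ for all $\delta\in(0,\delta_0]$, all $y\in\mathbb R$, and all $\alpha$ in the three ranges above.*

Near $\alpha=1$ we use a pointwise inequality in place of sharpness.

**Lemma 3.** *For each $\lambda>0$ there are a test function $\psi_0$ and a number $\delta_1=\delta_1(K,\lambda)>0$ with the following property. For $\delta\le\delta_1$, $|\alpha-1|\le0.01$ and all $y,g$, the difference $z=t-g$ satisfies*

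$$U_1-U_3\ge\tfrac15z^2+\psi_0(y,g)-3z^2\,\mathbf 1[|g|<\lambda].$$

### 3.3 Empirical Landscape

Our main result is the following.

**Theorem 2.** *There are $\delta_0,c_1>0$, depending only on $K$, with the following property. For each $\delta\in(0,\delta_0]$ and $\mu\ge1$ there is $k_0=k_0(K,\delta,\mu)$ such that, for every $k\ge k_0$, w.h.p. each $x$ with $x^\top x_\star\ge0$ satisfies at least one of*

*(a) $\nabla F_\delta(x)^\top(x-x_\star)\ge\Delta^2(x)/10$;*

*(b) $\|\nabla F_\delta(x)\|\ge c_1$;*

*(c) $\lambda_{\min}(\nabla^2F_\delta(x))\le-c_1$.*

*Moreover, (a) holds whenever $\Delta(x)\le0.01$. In particular, $\pm x_\star$ are the only local minimizers, and all other stationary points are strict saddles.*

The proof uses three lemmas. The first says that, across the rows, $g$ looks like a Gaussian variable independent of $y$. The error is proportional to $\|h\|^2$, which is what makes exact recovery possible.

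**Lemma 4.** *Let $\psi$ be a test function and $\epsilon>0$. If $k\ge k_0(\psi,\epsilon,\mu)$, then w.h.p.*

$$\big|\mathbb E_n\psi(a^\top h,a^\top x_\star)\big|\le\epsilon\|h\|^2\qquad\text{for all }h\perp x_\star\text{ with }\|h\|\le2.$$

The second says that no direction concentrates on the rows where the signal is weak.

**Lemma 5.** *Let $\lambda>0$. If $k\ge k_0(\lambda,\mu)$, then w.h.p. $\|\mathbb E_n[\mathbf 1[|g|<\lambda]\,aa^\top]\|\le C\lambda$, where $C$ is absolute.*

The third transfers Theorem 1 to the sample.

**Lemma 6.** *Let $\delta\le\delta_0$. If $k\ge k_0(K,\delta,\mu)$, then w.h.p. $\mathbb E_nV\ge c_0/2$ for all $x$ with $\|x\|\le2$, $\alpha\ge0$ and $|\alpha-1|\ge0.01$.*

*Proof of Theorem 2.* Choose an absolute $\lambda$ for which the bound in Lemma 5 is at most $1/60$. Decrease $\delta_0$ so that $\delta_0\le\delta_1$ and $C\delta_0\le1$ in (5). Then (2) and (5) give

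$$x^\top\nabla F_\delta(x)\ge2\|x\|^2-5, \tag{6}$$

so (b) holds when $\|x\|>2$.

Let $\|x\|\le2$. If $|\alpha-1|\ge0.01$, Lemma 6 gives (b) or (c). Otherwise, average Lemma 3 over the rows. Since $z=a^\top(x-x_\star)$, identity (2), Lemma 4 with $\epsilon=1/20$, and Lemma 5 yield

$$\nabla F_\delta(x)^\top(x-x_\star)\ge\Big(\frac15-\frac1{20}-\frac3{60}\Big)\Delta^2(x)=\frac{\Delta^2(x)}{10}.\qquad∎$$

The next consequence covers the pseudo-Huber loss used in the experiments of [22].

**Corollary 1.** *In Theorem 2, suppose that $K$ is real analytic. W.h.p., gradient descent with a suitable step size $\eta\asymp\log^{-2}p$ converges to $x_\star$ or $-x_\star$ from Lebesgue-almost every starting point. Once $\Delta\le0.01$, each step multiplies $\Delta^2$ by at most $1-\eta/10$.*

*Proof.* By Hoeffding's inequality, $\max_ig_i^2\le3\log p$ w.h.p. Then (2) and (5) give $\|\nabla^2F_\delta\|\le L:=C\log p$ everywhere. Take $\eta=1/(10L^2)$. The objective is analytic and coercive, so the iterates converge to a stationary point [1]. For step sizes below $1/L$, the starting points that converge to strict saddles form a null set [15]. Finally, (a) gives $\|x-\eta\nabla F_\delta(x)-x_\star\|^2\le(1-\eta/5+\eta^2L^2)\Delta^2(x)$. ∎

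## 4 Empirical Landscape with Noise and Corruption

### 4.1 Benign Landscape

**Theorem 3.** *Let $\delta\le\delta_0$. There are $k_0$ and $c_2>0$, depending on $K,\delta,\mu$, such that the following holds if $k\ge k_0$ and $p_{\rm fail}+\gamma\le c_2/\log k$. W.h.p., simultaneously for all values of the noise and the outliers, every stationary point of $F_\delta$ with positive semidefinite Hessian satisfies*

$$\Delta(x)\le C\Big(\sqrt{p_{\rm fail}\,(p_{\rm fail}+k^{-\nu})}+\gamma/\delta\Big),$$

*where $C$ depends only on $K$.*

For $k=k_0$, both the number of masks and the tolerated fraction of outliers are independent of $p$.

### 4.2 Proof

An outlier in a row with large $|g_i|$ can add a large curvature in the direction $x_\star$. We therefore test the Hessian along a nearby direction whose measurements are bounded.

**Lemma 7.** *For $k\ge2$, w.h.p. there is $\bar x$ with $\|\bar x-x_\star\|\le3\mu/k$ and $\max_i(a_i^\top\bar x)^2\le3\pi\log k$.*

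*Proof of Theorem 3.* Let $F^0_\delta$ be the objective with noiseless data, and let $\omega=\|\mathbb E_n[\mathbf 1_Oaa^\top]\|$. Lemma 1, with $\zeta_i=\mathbf 1[i\in O]-p_{\rm fail}$, gives $\omega\le p_{\rm fail}+Ck^{-\nu}$ w.h.p. So $(\omega+\gamma)\log k$ can be made as small as we wish through the choice of $c_2$ and $k_0$. By Lemma 2(b) and Chebyshev's inequality, $\mathbb E_ng^6\le16$ and $\mathbb E_n[\mathbf 1_Og^2]\le2p_{\rm fail}$ w.h.p.

For all $x$ and $w$,

$$\big|w^\top\nabla(F_\delta-F^0_\delta)(x)\big|\le\mathbb E_n\big[(4\cdot\mathbf 1_O+C\gamma/\delta)\,|t|\,|a^\top w|\big]\le(4\omega+C\gamma/\delta)\|x\|\|w\|. \tag{7}$$

Together with (6) and Lemma 6, this excludes stationary points with $\|x\|>2$, and those with $\alpha\in[\alpha_0,0.99]\cup[1.01,2]$.

Let $\|x\|\le2$ and $0\le\alpha\le\alpha_0$. In this paragraph $C$ may depend on $\delta$ and $\mu$. By (5), Lemma 7 and the Cauchy–Schwarz inequality,

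$$\big|\bar x^\top\nabla^2F^0_\delta\,\bar x-x_\star^\top\nabla^2F^0_\delta\,x_\star\big|\le C\,\mathbb E_n\big[(1+g^2)(\sqrt{\log k}+|g|)\,|a^\top(\bar x-x_\star)|\big]\le\frac{C\sqrt{\log k}}k.$$

Since $l_\delta'$ and $l_\delta''$ are bounded and Lipschitz,

$$\big|\bar x^\top\nabla^2(F_\delta-F^0_\delta)\,\bar x\big|\le C\,\mathbb E_n\big[(\mathbf 1_O+\gamma)(1+t^2)(a^\top\bar x)^2\big]\le C(\omega+\gamma)\log k.$$

Lemma 6 and (7) now give $2x^\top\nabla F_\delta-\bar x^\top\nabla^2F_\delta\,\bar x\ge c_0/4$. Hence stationary points in this region are strict saddles.

Finally, let $\|x\|\le2$ and $|\alpha-1|\le0.01$. The proof of Theorem 2 gives (a) for $F^0_\delta$. Apply the first inequality of (7) with $w=x-x_\star$, using $|t|\le|g|+|z|$ on $O$:

$$\nabla F_\delta(x)^\top(x-x_\star)\ge\Big(\frac1{10}-4\omega\Big)\Delta^2(x)-\Big(4\sqrt{2p_{\rm fail}\,\omega}+\frac{C\gamma}\delta\Big)\Delta(x).$$

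The left side vanishes at a stationary point, and we may assume $\omega\le1/80$. ∎

## 5 Conclusion

For flat signals, SRPR has a benign landscape with a number of random Hadamard masks that does not depend on the dimension. This gives a theoretical basis for the success of random initialization in the image experiments of [22].

The results have limits. The constant $k_0$ is not explicit, so we do not certify the value $k=6$. The guarantee is for each fixed signal, not for all flat signals at once. The radius in Theorem 3 also lacks the factor $\delta$ that multiplies $p_{\rm fail}$ in the Gaussian bound of [22].

## Appendix A: Tools

We use three published results, as well as Sudakov's inequality, the contraction principle and Talagrand's sub-Gaussian comparison theorem [20].

**(T1) Concentration on the cube** [3, Theorem 5.3]. Let $f$ be a function of independent uniform signs, and let $s^{(u)}$ be $s$ with sign $u$ flipped. If $\sum_u(f(s)-f(s^{(u)}))_+^2\le\sigma^2$ for all $s$, then $P(f\ge\mathbb Ef+\xi)\le e^{-c\xi^2/\sigma^2}$ for $\xi>0$. The hypothesis is preserved under suprema. A convex $L$-Lipschitz function satisfies it with $\sigma=2L$.

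**(T2) Random paving** ([4], in the moment form of [19]). There are absolute constants $C$ and $\nu\in(0,1/2]$ as follows. Let $q\in(0,1]$ and $N\ge N_0(q)$. Let $M$ be an $N\times N$ matrix with $\|M\|\le1$ and entries at most $N^{-1/3}$ in absolute value. Let $Q$ be diagonal with independent Bernoulli$(q)$ entries. Then the $L^{\log N}$-norm of $\|QMQ\|$ is at most $Cq^\nu$. (The theorem in [19] allows entries as large as $\log^{-2}N$.)

**(T3) Bernoulli processes** [2]. For bounded $T\subset\mathbb R^N$, let $\mathfrak b(T)=\mathbb E\sup_{w\in T}\sum_i\varepsilon_iw_i$. Define $\mathfrak g(T)$ in the same way with standard Gaussian variables. Then $T\subset T_1+T_2$ for some sets with $\sup_{w\in T_1}\|w\|_1\le C\mathfrak b(T)$ and $\mathfrak g(T_2)\le C\mathfrak b(T)$.

We apply (T1) through the following estimate. Let $f=\sum_i\psi_i(a_i^\top h,a_i^\top x_\star)$ with $\psi_i\in C^2$. Suppose that $|h_u|,|x_{\star,u}|\le\Lambda/\sqrt p$ for all $u\in I\subset[p]$, where $\Lambda\ge1$. Let $D_{ju}f$ be the change in $f$ when the $u$th sign of $S_j$ is flipped. Then

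$$\sum_j\sum_{u\in I}(D_{ju}f)^2\le C\Lambda^4\sum_i\big(\|\nabla\psi_i\|^2+M_i^2\big). \tag{8}$$

Here $\nabla\psi_i$ is evaluated at the current argument, and $M_i$ is the supremum of $\|\nabla^2\psi_i\|$ within distance $3\Lambda/\sqrt p$ of that argument.

To see this, note that the flip moves the argument in row $i$ of block $j$ by $-2a_{iu}(h_u,x_{\star,u})$. Within a block, orthogonality gives $\sum_u\|\sum_ia_{iu}\nabla\psi_i\|^2=p\sum_i\|\nabla\psi_i\|^2$, which bounds the linear Taylor terms. Each remainder is at most $C\Lambda^2p^{-1}\sum_iM_i$, summed over that block. The Cauchy–Schwarz inequality then gives (8).

## Appendix B: Proofs for the Design

### Proof of Lemma 1

Write $X=\mathbb E_n[\zeta aa^\top]=\frac1k\sum_jS_jC_jS_j$, where $C_j=\frac1pH^\top\operatorname{diag}(\zeta^{(j)})H$ and $\zeta^{(j)}$ lists the weights in block $j$. Then $\|C_j\|\le1$. By Hoeffding's inequality, all entries of all $C_j$ are at most $n^{-1/3}$ in absolute value, except with probability $2kp^2\exp(-pn^{-2/3}/2)$. The exceptional event contributes $o(1)$ to the $L^{\log p}$-norm. We fix $\zeta$ outside it.

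Suppose first that $k$ is a power of two, and let $W$ be a $k\times k$ Hadamard matrix. Generate the masks as $S_j(u)=S_j'(u)W_{j,\pi(u)}$, where the $S_j'$ are independent masks and the $\pi(u)$ are independent and uniform on $[k]$. Condition on $S'$ and put $B_j=S_j'C_jS_j'$. Define a matrix indexed by $[p]\times[k]$:

$$M_{(u,s),(u',s')}=\frac1k\sum_jW_{js}W_{js'}B_j(u,u').$$

It is orthogonally conjugate to $\bigoplus_jB_j$, so $\|M\|\le1$. Its entries are at most $n^{-1/3}$ in absolute value. Moreover, $X$ is its principal submatrix on $\{(u,\pi(u)):u\in[p]\}$.

Let $Q$ select each pair $(u,s)$ independently with probability $1/k$. Take $\pi(u)$ uniform among the selected $s$, or uniform on $[k]$ if there is none. Let $P$ be the coordinate projection onto those $u$ for which some pair is selected. By symmetry, $P$ is independent of $\pi$. Its diagonal entries are independent with a common mean $q\ge1/2$. We have

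$$\|PXP\|\le\|QMQ\|,\qquad\mathbb E[PXP\mid\pi]=q^2X+(q-q^2)\operatorname{diag}(X).$$

Jensen's inequality and (T2) bound the $L^{\log p}$-norm of $\|X\|$ by $Ck^{-\nu}+n^{-1/3}$.

For general $k$, split the blocks according to the binary expansion $k=\sum_sk_s$, and use $\sum_s(k_s/k)k_s^{-\nu}\le Ck^{-\nu}$. ∎

### Proof of Lemma 2

(a) Rows in the same block are orthogonal. By Hoeffding's inequality, w.h.p. $|a_i^\top a_{i'}|\le\sqrt p\log p$ for all rows in different blocks. The Gram matrix of $R$ then has norm at most $p+p^{9/10}\log p\le2p$.

(b) For $f\in C_c^\infty$, the mean converges by the central limit theorem. The fluctuations vanish by (T1), because (8) gives $\sigma^2=O(1/n)$. The general case follows by approximation, since each moment of $a_i^\top x_\star$ is bounded uniformly in $p$. ∎

## Appendix C: Proofs for the Population Landscape

### A scalar inequality

For $0<v\le u$, put

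$$P=uv,\qquad d=\frac{u-v}2,\qquad m_0=2\Phi(u)+2\Phi(v)-3,\qquad\kappa=\frac{\varphi(v)-\varphi(u)}{u-v}.$$

Thus $\kappa$ is the average of $s\varphi(s)$ over $[v,u]$, and we set $\kappa=u\varphi(u)$ if $u=v$. In particular, $0<4\kappa\le4\varphi(1)<1$. We claim that

$$D(u,v):=(2P-1)m_0+4\kappa(1+d^2-P)>0. \tag{9}$$

Along the hyperbola $u=\sqrt Pe^s$, $v=\sqrt Pe^{-s}$, $s\ge0$, we have $dm_0/ds=2(u\varphi(u)-v\varphi(v))$. This has the sign of $2s-P\sinh2s$.

*Case $P\le1/2$.* We have $m_0\le2\varphi(0)v$. If $u\le1$, then $4\kappa\ge4v\varphi(1)\ge m_0$. If $u>1$, then $v\le1/(2u)$, and

$$4\kappa\ge4\big(\varphi(1/2)-\varphi(1)\big)/u>0.44/u>\varphi(0)/u\ge m_0.$$

In both cases $D\ge4\kappa(2P-1)+4\kappa(1-P)=4\kappa P>0$.

*Case $1/2<P\le1+d^2$.* It suffices to show $m_0>0$. Since $m_0$ increases in $u$ and $v$, we may check this on the hyperbola $P=1/2$. There $m_0$ starts at $4\Phi(1/\sqrt2)-3>0.04$, increases, and then decreases to the limit $0$. So it is positive.

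*Case $P>1+d^2$.* Here $v=\sqrt{P+d^2}-d>\sqrt{1+2d^2}-d\ge1/\sqrt2$. Since $P>1$, $m_0$ decreases along the hyperbola, and therefore

$$m_0\ge2\Phi(1/\sqrt2)+2\Phi(\sqrt2P)-3.$$

The right side exceeds $0.36$ for $P\ge1$ and exceeds $0.51$ for $P\ge2$. Hence $D\ge(2P-1)m_0-(P-1)$ is positive both for $P\le2$ and for $P\ge2$. This proves (9).

### Proof of Theorem 1

Throughout, $g=G$. By symmetry we may take $y\ge0$.

*Step 1: extension to $\delta=0$.* We have $(1-\alpha^2)t^2=r-\frac12(\alpha t+G)\,\partial_Gr$. Put $Z=G^2(\alpha t+G)$. Gaussian integration by parts gives

$$(1-\alpha^2)\,\mathbb E[G^2t^2l_\delta''(r)]=\mathbb E[G^2rl_\delta''(r)]+\tfrac12\mathbb E\big[(\partial_GZ-GZ)\,l_\delta'(r)\big]. \tag{10}$$

For $\alpha\ne1$ we have $r\ne0$ almost surely. By (3), (10) and dominated convergence, each $\mathbb EU_i$ extends to a jointly continuous function of $(\alpha,y,\delta)$ for $\alpha\neq1$ and $\delta\ge0$. At $\delta=0$, the term $l_\delta'(r)$ becomes $\operatorname{sign}(r)$ and $rl_\delta''(r)$ becomes $0$. Formula (10) also gives $|\mathbb EU_2|\le C(1+y)$ for $\alpha\le1/2$, uniformly in $\delta$.

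*Step 2: $\delta=0$ and $0<\alpha<1$.* Here

$$2\alpha U_1-(1+\alpha^2)U_3=2t\big(2\alpha y-(1-\alpha^2)G\big)\operatorname{sign}(r).$$

At $y=0$ its mean is $2\alpha(1-\alpha^2)>0$. For $y>0$, put $u=y/(1-\alpha)$ and $v=y/(1+\alpha)$. Then $r>0$ exactly when $-v<G<u$. Direct integration gives

$$\mathbb E[t\operatorname{sign}r]=ym_0+2\alpha\big(\varphi(v)-\varphi(u)\big),\qquad\mathbb E[Gt\operatorname{sign}r]=\alpha m_0-2\big(u\varphi(u)-v\varphi(v)\big).$$

Let $m=(u+v)/2$. We have $\alpha=d/m$, $y^2/(1-\alpha^2)=P=m^2-d^2$ and $\alpha y/(1-\alpha^2)=d$. Since $\varphi(v)/\varphi(u)=e^{2md}$, we also have $u\varphi(u)-v\varphi(v)=2d\kappa\,(d\coth(md)-m)$. Therefore

$$\frac{\mathbb E[2\alpha U_1-(1+\alpha^2)U_3]}{2\alpha(1-\alpha^2)}=(2P-1)m_0+4\kappa\big(2d^2-m^2+md\coth(md)\big)\ge D(u,v)>0.$$

*Step 3: $\delta=\alpha=0$.* Take $u=v=y$. Then $\mathbb E[G^2\operatorname{sign}r]=m_0-4y\varphi(y)$, and the right side of (10) equals $2y^3\varphi(y)$. Hence, for $y>0$,

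$$\mathbb E[2U_1-U_2]=2(2y^2-1)m_0+8y\varphi(y)(1-y^2)=2D(y,y)>0.$$

At $y=0$ the value is $2$.

*Step 4: $\delta=0$ and $\alpha>1$.* Given $|G|$, the variable $t^2$ takes the values $t_\pm^2=(\alpha|G|\pm y)^2$ with equal probability. The conditional mean of $U_1$ is $t_+^2+t_-^2\operatorname{sign}(t_-^2-G^2)$. This is almost surely positive, because $t_+^2>t_-^2$ if $y>0$, and $t_-^2>G^2$ if $y=0$.

*Step 5: compactness.* By (5) and Step 1, $\mathbb E[2U_1-U_2]\to\infty$ as $y\to\infty$, uniformly for $\alpha\le1/2$ and $\delta\le1$. Step 3 and continuity then give a positive lower bound for all $y$ and all sufficiently small $\alpha$ and $\delta$. This fixes $\alpha_0$. On $[\alpha_0,0.99]$ and $[1.01,2]$, (5) again shows that $\mathbb EV\to\infty$ uniformly as $y\to\infty$. Steps 2 and 4 and continuity complete the proof. ∎

### Proof of Lemma 3

Choose a smooth odd function $\chi$, supported in $[-5,5]$, with $0\le\chi\le1.4$ on $[0,\infty)$ and $\chi=1.4$ on $[0.2,4]$. Choose a smooth $\theta:\mathbb R\to[0,1]$ that vanishes for $|y|\le\lambda/10$ and equals one for $|y|\ge\lambda/5$. Set

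$$\psi_0(y,g)=\theta(y)\,y^2\chi(g/y).$$

This function is odd in $g$, is supported in $\{|g|\le5|y|\}$, and is homogeneous of degree two for $|y|\ge\lambda/5$. So it is a test function. On its support $|z-y|\le0.05|y|$, whence $1.26z^2\le1.4y^2\le1.56z^2$.

We always have $U_1-U_3=2tz\,l_\delta'(r)=(r+z^2)l_\delta'(r)\ge-z^2$. This proves the lemma when $|g|<\lambda$.

Now let $|g|\ge\lambda$. Fix $C_1$, depending on $K$, with $l_\delta'(C_1\delta)\ge0.9$. Since $K(0)>0$, we have $l_\delta'(s)\ge cs/\delta$ for $0\le s\le C_1\delta$.

If $|z|\le|g|/6$, then $|y|<|g|/5$ and $\psi_0=0$. Both $2tz$ and $r$ have the sign of $gz$ and absolute value at least $|gz|$. Thus

$$U_1-U_3\ge|gz|\,l_\delta'(|gz|)\ge\min\{5.4,\ c\lambda^2/\delta\}\,z^2,$$

which suffices for small $\delta$.

If $|z|>|g|/6$, put $q=-g/z\in(-6,6)$. Then

$$U_1-U_3=2z^2(1-q)\,l_\delta'\big(z^2(1-2q)\big),\qquad\frac gy=\frac{-q}{1+(\alpha-1)q}.$$

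For small $\delta$ we have $z^2/2\ge\lambda^2/72\ge C_1\delta$. There are three cases.

- If $q\le0$, then $U_1-U_3\ge1.8z^2$ and $\psi_0\le1.56z^2$.
- If $0<q\le1/4$ or $q\ge2$, then $U_1-U_3\ge z^2$ and $\psi_0\le0$.
- If $1/4<q<2$, then $U_1-U_3\ge-z^2$ and $\psi_0=-1.4y^2\le-1.26z^2$.

The inequality holds in each case. ∎

## Appendix D: Proofs for the Empirical Landscape

We first treat a single direction.

**Lemma 8.** *Let $\psi$ be a test function and $\epsilon>0$. There is $c=c(\psi,\epsilon,\mu)>0$ such that the following holds for large $p$. For every $\rho\in[p^{-1/3},2]$, every fixed $h\perp x_\star$ with $\|h\|\le\rho$, and every set $J$ of blocks,*

$$P\big(|\mathbb E_J\psi(a^\top h,a^\top x_\star)|>\epsilon\rho^2\big)\le2\exp(-c\rho^2|J|p).$$

*Proof.* Let $\Lambda\ge\mu$ and $B=\{u:|h_u|>\Lambda/\sqrt p\}$. Then $|B|\le\rho^2p/\Lambda^2$, so the restriction of $x_\star$ to $B$ satisfies $\|x_{\star,B}\|\le\mu\rho/\Lambda$. Condition on the signs of all masks in $B$. For each row, this fixes $y_B=a^\top h_B$ and $g_B=a^\top x_{\star,B}$.

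We compute the conditional mean of $\psi(y,g)$ by three replacements.

1. Replace the remaining signs by standard Gaussian variables. The first three moments match, so Lindeberg's argument gives an error of at most $C\Lambda^4/p$. The argument of $\psi$ is now $(y_B+Y,g_B+G')$, with $(Y,G')$ a centered Gaussian pair.
2. We have $\operatorname{Var}G'=1-\|x_{\star,B}\|^2$ and $\operatorname{Cov}(Y,G')=-h_B^\top x_{\star,B}$. Replace $G'$ by a standard $G$ independent of $Y$. The Hessian of $\psi$ is bounded, so Gaussian interpolation gives an error of at most $C\mu\rho^2/\Lambda$.
3. Remove $g_B$. This costs at most $C|g_B|\,\mathbb E|y_B+Y|$. By (2), the average of this cost over the rows is at most $C\|x_{\star,B}\|\rho\le C\mu\rho^2/\Lambda$.

What remains is $\mathbb E\psi(y_B+Y,G)=0$. Take $\Lambda$ to be a large constant. Since $1/p=o(\rho^2)$, the conditional mean of $\mathbb E_J\psi$ is then at most $\epsilon\rho^2/2$ in absolute value.

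Apply (8) with $I=B^c$ and $\psi_i=\psi/N$, where $N=|J|p$. We have $\|\nabla\psi_i\|\le C|y_i|/N$. For large $p$, $M_i=0$ unless $|y_i|\ge y_0/2$, so also $M_i\le C|y_i|/N$. By (2), the right side of (8) is at most $C\Lambda^4\rho^2/N$ for all values of the signs. Now apply (T1) to $\pm\mathbb E_J\psi$. ∎

For small $\rho$, this probability cannot pay for a net of the ball. Nor can it pay for listing the rows where $|a_i^\top h|$ is large, which costs an extra factor $\log(1/\rho)$. The next lemma removes that factor.

**Lemma 9.** *Fix the masks in $J$. Let $\rho,\vartheta>0$ and suppose that $m=\rho^2|J|p/\vartheta^2\ge1$. There is a family of at most $e^m$ sets of rows from $J$, each of size at most $2m$, with the following property. For every $h$ with $\|h\|\le\rho$, some set $R$ in the family satisfies*

$$\mathbb E_J\big[(a_i^\top h)^2\,\mathbf 1[\,|a_i^\top h|>\vartheta,\ i\notin R\,]\big]\le C\beta_J\rho^2,$$

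*where $C$ is absolute.*

*Proof.* Let $T$ be the set of vectors $w=\big((a_i^\top h)^2/(\rho^2|J|p)\big)_i$ with $\|h\|\le\rho$. Then $\|w\|_1\le1$ and $\mathfrak b(T)\le\beta_J$. Take $T_1,T_2$ from (T3). By Sudakov's inequality, $T_2$ is covered by at most $e^m$ Euclidean balls of radius $C\beta_J/\sqrt m$.

Classify the points of $T$ by the ball containing their $T_2$-component, and choose a representative $w'\in T$ in each class. For $w$ in that class, $w-w'$ is the sum of a vector of $\ell_1$-norm at most $C\beta_J$ and a vector of Euclidean norm at most $C\beta_J/\sqrt m$. So its $\ell_1$-norm on any $m$ coordinates is at most $C\beta_J$.

Let $R=\{i:w_i'>1/(2m)\}$, which has at most $2m$ elements. The condition $|a_i^\top h|>\vartheta$ means $w_i>1/m$, and this holds for at most $m$ indices. Those outside $R$ satisfy $w_i\le2(w_i-w_i')$. Summing over them proves the lemma. ∎

### Proof of Lemma 4

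We use an energy increment, as in weak regularity [11], and a union bound of sample-compression type [16].

If $\|h\|\le p^{-1/3}$, then at most $kp^{1/3}/y_0^2\le p^{2/5}$ rows have $|a_i^\top h|>y_0$. Lemma 2(a) gives $|\mathbb E_n\psi|\le C\|h\|^2/k$. It therefore suffices to prove $|\mathbb E_n\psi|\le\epsilon\rho^2/4$ for all $h\perp x_\star$ with $\|h\|\le\rho$, for each of the $O(\log p)$ dyadic values $\rho\in[p^{-1/3},2]$.

Let $\vartheta\in(0,1)$ be small, depending on $\psi$ and $\epsilon$. Partition the blocks into groups $J$ with $k_1\le|J|\le2k_1$. By (4), we can choose $k_1=k_1(\vartheta)$ so that w.h.p. the bound in Lemma 9 is at most $\vartheta\rho^2$ for every group and every $\rho$.

*Step 1: approximating $h$ from few blocks.* Let $\Pi$ be the projection onto $x_\star^\perp$. We build a subspace $E\subset x_\star^\perp$, starting from $E=\{0\}$. Put $e=h-P_Eh$, where $P_E$ is the orthogonal projection onto $E$. Stop if

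$$\mathbb E_n\big[(a^\top e)^2\,\mathbf 1[|a^\top e|>\vartheta]\big]\le2\vartheta\rho^2. \tag{11}$$

Otherwise some group $J$ violates the same inequality. Lemma 9 then gives a set $R$ in the family of $J$ with $\mathbb E_J[(a^\top e)^2\mathbf 1_R]>\vartheta\rho^2$. Enlarge $E$ to $E'=E+\operatorname{span}\{\Pi a_i:i\in R\}$.

For $i\in R$ we have $a_i^\top e=a_i^\top P_{E'}e$, so (2) gives $\|P_{E'}e\|^2>\vartheta\rho^2$. Each step thus reduces $\|e\|^2$ by more than $\vartheta\rho^2$. The process stops after at most $1/\vartheta$ steps.

Let $h'=P_Eh$ for the final $E$, and put $y'=a^\top h'$. Let $Y=\max\{|y|,|y'|\}$ if this exceeds $y_0$, and $Y=0$ otherwise. Then

$$|\psi(y,g)-\psi(y',g)|\le CY|a^\top e|,\qquad\mathbb E_nY^2\le2\rho^2,\qquad\mathbb E_nY\le2\rho^2/y_0.$$

Split the rows according to whether $|a^\top e|\le\vartheta$. By (11) and the Cauchy–Schwarz inequality, replacing $h$ by $h'$ changes $\mathbb E_n\psi$ by at most $C\sqrt\vartheta\rho^2$.

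Next replace $h'$ by a point $h''$ in a $\vartheta\rho$-net of the ball of radius $\rho$ in $E$. This costs at most $C\vartheta\rho^2$. We fix $\vartheta$ so that the two errors total at most $\epsilon\rho^2/12$.

*Step 2: the union bound.* Fix a sequence of at most $1/\vartheta$ groups, and condition on their masks. The families in Lemma 9 are now fixed. They produce at most $\exp(C\rho^2p)$ subspaces, each of dimension at most $C\rho^2p$. So there are at most $\exp(C\rho^2p)$ possible points $h''$, with $C$ depending only on $\vartheta$.

The chosen groups contain at most $2k_1/\vartheta$ blocks. Since $|\psi|\le Cy^2$, these blocks contribute at most $Ck_1\rho^2/(\vartheta k)\le\epsilon\rho^2/12$ to $|\mathbb E_n\psi|$ when $k$ is large.

The other blocks number at least $k/2$ and are independent of the set of possible points. By Lemma 8, they contribute at most $\epsilon\rho^2/12$ at all these points, except with probability

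$$2\exp(C\rho^2p-c\rho^2kp/2)\le2\exp(-p^{1/3})$$

for large $k$. The number of sequences of groups does not depend on $p$. A union bound over these sequences and over $\rho$ finishes the proof. ∎

### Proof of Lemma 5

For large $p$, partition $[p]$ into sets $I_1,I_2$ with $\|x_{\star,I_1}\|^2,\|x_{\star,I_2}\|^2\ge1/3$. We have $(a^\top h)^2\le2(a^\top h_{I_1})^2+2(a^\top h_{I_2})^2$. By symmetry, it suffices to treat unit vectors $h$ supported in $I_1$.

Condition on the signs in $I_1$. This fixes the set

$$T=\Big\{\big(\min\{(a_i^\top h)^2/n,\ p^{-1/3}\}\big)_{i\in[n]}:\ \|h\|=1,\ \operatorname{supp}h\subset I_1\Big\}.$$

Its elements satisfy $\|w\|_1\le1$ and $\|w\|^2\le p^{-1/3}$. By the contraction principle and (4), $\mathfrak b(T)\le Ck^{-\nu}$ w.h.p.

Choose a smooth $\chi$ with $\mathbf 1_{[-\lambda,\lambda]}\le\chi\le\mathbf 1_{[-2\lambda,2\lambda]}$. The Berry–Esseen theorem, applied to the signs in $I_2$, bounds the conditional mean of every $\chi(g_i)$ by $C\lambda+o(1)$. Let $\zeta_i$ be $\chi(g_i)$ minus this mean. Then $|\zeta_i|\le1$.

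For every $w\in\mathbb R^n$, (8) shows that $w^\top\zeta$ satisfies the hypothesis of (T1) with $\sigma=C'\|w\|$, where $C'=C'(\lambda,\mu)$. So $\zeta$ is a sub-Gaussian vector. Decompose $T$ by (T3). Use $|\zeta_i|\le1$ on $T_1$ and the sub-Gaussian comparison theorem on $T_2$. This gives

$$\mathbb E\sup_{w\in T}w^\top\zeta\le C(1+C')\,\mathfrak b(T).$$

By (T1) with $\sigma=C'p^{-1/6}$, w.h.p. the supremum exceeds its mean by at most $o(1)$.

The truncation in the definition of $T$ affects at most $p^{1/3}$ rows. By Lemma 2(a), it removes mass at most $2/k$. Altogether,

$$\mathbb E_n[\chi(g)(a^\top h)^2]\le C\lambda+C(1+C')k^{-\nu}+2/k+o(1),$$

which proves the lemma for large $k$. ∎

### Proof of Lemma 6

Consider one of the three closed intervals of $\alpha$. There $V$ is continuous, and (5) gives $V\ge cy^2-C(1+g^4)$, with constants depending on $\delta$. Let $f$ be $V$ clipped to $[-B,B]$. Then

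$$V\ge f-\big(C(1+g^4)-B\big)_+.$$

For large $B$, Lemma 2(b) shows that the last term has sample average at most $c_0/8$ w.h.p.

For large $B$ we also have $\mathbb Ef(\alpha,y,G)\ge3c_0/4$ for all $\alpha$ and $y$. For large $|y|$ this follows from the lower bound on $V$. On the remaining compact set it follows from Theorem 1 and Dini's theorem, applied to $\mathbb E\min\{V,B\}$. Fix such a $B$. It remains to prove that, uniformly in $x$,

$$\big|\mathbb E_n\big[f(\alpha,y,g)-\mathbb E_Gf(\alpha,y,G)\big]\big|\le c_0/8. \tag{12}$$

By (2), all but a fraction $5/L^2$ of the rows have $(y,g)\in[-L,L]^2$. On this square the functions $f(\alpha,\cdot,\cdot)$ are equicontinuous. Write $f$ as $f(\alpha,0,g)$ plus a function vanishing at $y=0$. It follows that each $f(\alpha,\cdot,\cdot)$ is within $\epsilon$, on the square, of one of finitely many functions $f_0(g)+f_1(y,g)$. Here $f_0,f_1\in C_c^\infty$ are bounded by $3B$, and $f_1$ vanishes near $y=0$.

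This replacement changes the left side of (12) by at most $2\epsilon+CB/L^2$. Choose $L$ large and $\epsilon$ small. Lemma 2(b) handles $f_0$. Lemma 4 handles the test function $f_1(y,g)-\mathbb Ef_1(y,G)$. This proves (12). ∎

### Proof of Lemma 7

We combine Šidák's inequality with Gaussian concentration, as is done in discrepancy theory [17]. Let

$$\mathcal C=\{x:\max_i(a_i^\top x)^2\le3\pi\log k\},\qquad f(s)=\operatorname{dist}(s\circ x_\star,\mathcal C),$$

where $\circ$ is the entrywise product. Multiplying all masks by a common sign matrix preserves their law. So it suffices to fix the masks and show that $f(\varepsilon)\le3\mu/k$ w.h.p. for a uniform sign vector $\varepsilon$.

The function $f$ is convex and $\mu/\sqrt p$-Lipschitz. Let $s\sim N(0,\frac\pi2I_p)$. Each of the $n$ constraints fails at $s\circ x_\star$ with probability at most $k^{-3}$. Šidák's inequality states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With Gaussian concentration, it gives

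$$e^{-2p/k^2}\le(1-k^{-3})^n\le P(f(s)=0)\le\exp\Big(-\frac{p\,(\mathbb Ef(s))^2}{\pi\mu^2}\Big).$$

Hence $\mathbb Ef(s)\le\sqrt{2\pi}\,\mu/k$. Since $\mathbb E|s_u|=1$, Jensen's inequality gives $\mathbb Ef(\varepsilon)\le\mathbb Ef(s)$. As $\sqrt{2\pi}<3$, (T1) completes the proof. ∎
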